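# Conditional negentropy and the hidden reversibility of stochastic cellular automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** When is a noisy local dynamics the macroscopic view of a reversible one? Ebtekar derived an arrow of time for partitioned cellular automata by hiding dice in their cells. We determine which stochastic cellular automata, partitioned or not, admit such a description exactly, for finite state spaces on $\mathbb Z^d$ and a product equilibrium of full support. A deterministic, reversible, measure-preserving description of finite range exists if and only if a local second law holds: the negentropy of a region, counted together with its correlations to the outside, never exceeds that of a bounded enlargement one step earlier. Equivalently, the equilibrium is stationary and the time-reversed kernel is local. The description can always be chosen spatially periodic, and translation-invariant when all transition probabilities are positive. For rational probabilities and a uniform equilibrium, it needs one finite fair die per cell and time step. In one dimension, the criterion reduces to the ordinary second law on all finite rings, and is decidable for rational data. In higher dimensions it is undecidable, and the second law on all finite tori does not suffice.

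## I. Introduction

A Markov chain with a stationary measure can be made deterministic and reversible. One attaches a supply of **dice** to its state, and lets a measure-preserving bijection act on the state together with one fresh die per step. The chain's arrow of time then comes entirely from the initial independence of the dice.

Ebtekar [1] extends this picture across space. His **stochastic partitioned cellular automata** (SPCAs) alternate between moving data and randomizing each cell in isolation, so the construction applies cell by cell. He proves that they obey a **Resource Law** for negentropy and a **Memory Law** for mutual information.

Most stochastic cellular automata are not partitioned: several cells read the same input at once. We ask for a converse to Ebtekar's theory in this wider setting. *Is there a macroscopic law whose validity guarantees a local, reversible, microscopic description?*

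### A. Thermalized Regions

Call a region **thermalized** if it is in equilibrium and independent of everything outside it. Under reversible local dynamics with fresh dice, a thermalized region can only be invaded at finite speed. Its interior is still thermalized one step later.

The quantitative form of this statement uses the **conditional negentropy** of a region, which is its negentropy plus its mutual information with the outside. We call the resulting inequality the **Conditional Resource Law**.

Our main result, Theorem 1, is that this law is both necessary and sufficient. It applies in every dimension, to finite-state automata whose cells update independently given the previous configuration, relative to a product equilibrium of full support.

The construction breaks translation symmetry by working on a periodic pattern of blocks. Theorem 2 restores the symmetry exactly when all transition probabilities are positive. We do not know whether positivity is needed for that last step.

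### B. Article Outline

Section II reviews related work, and Section III fixes notation. Section IV proves Theorems 1 and 2. Section V shows that Ebtekar's inequalities for open systems do not suffice, and that his presentation by random bijections does not extend beyond partitioned automata. It then solves the one-dimensional case and proves undecidability in higher dimensions. Section VI lists what remains open.

## II. Related Works

### A. Literature on Cellular Automata

Reversible models of Markov chains include the multibaker maps of Gaspard [3] and of Altaner and Vollmer [4]. Ebtekar [1], and Ebtekar and Hutter [2], add causal structure.

For deterministic automata, Kari shows that reversibility is undecidable in two dimensions [5], and represents reversible automata by block permutations [6]. Toffoli, Capobianco and Mentrasti [7] ask which automata can be rewritten as lattice gases. Capobianco, Kari and Taati [8] prove that an automaton on $\mathbb Z^d$ is reversible exactly when every finite change of its output can be produced by a finite change of its input. Theorem 1 can be read as a stochastic counterpart. In our setting the inverse does not exist until hidden variables have been constructed.

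For stochastic automata, the nearest notion is Vasilyev's *quasi-reversibility*, under which the time reversal again updates cells independently; see [9]. Our criterion allows the time reversal to correlate cells. Mairesse and Marcovici [10] observe that binary two-neighbor rules with a stationary product measure lose it on finite rings, unless they ignore a neighbor. Section V C identifies what the ring condition characterizes for arbitrary rules. Marcovici and Taati [11] prove exponential ergodicity for positive rules with a stationary product measure, the class within which Theorem 2 operates.

### B. Literature on Local Channels

Dilations of quantum channels by quantum cellular automata are studied in [12, 13]. There the ancillas start in a fixed pure state, which supplies negentropy for free. Ours must be in equilibrium. Seifnashri and Shao [14] make locality of the dual channel an axiom for non-invertible symmetries. For pure channels on spin chains, they conjecture a realization by sequential circuits. We treat a different, classical class, and obtain bounded range in every dimension.

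Our construction borrows several ideas. Its outline is Bennett's [15]: compute the output, erase the input, and swap. Recovering randomness during the erasure is the principle of bits-back coding [16]. Removing interactions in separated patches follows the Gibbs state preparation of Brandão and Kastoryano [17]. Combining colorings of lines to color a lattice appears in [18, 19]. To our knowledge, the characterization itself and the exact restoration of translation symmetry are new.

## III. Technical Preliminaries

### A. Notational Conventions

The set of **cells** is $\mathcal X=\mathbb Z^d$, with the maximum norm. A **region** is a finite set of cells. We write $A^c=\mathcal X\setminus A$, and $A^{+r}$ for the set of cells within distance $r$ of $A$. We abbreviate $\{x\}^{+r}$ to $x^{+r}$.

Fix a finite state space $\mathcal S$ and a strictly positive probability measure $\pi$ on it. The **equilibrium** is $\pi^{\mathcal X}$. A function of $c\in\mathcal S^{\mathcal X}$ is **local** if it depends on finitely many cells. The operator $E_A$ averages such a function over $c_A\sim\pi^A$, holding all other arguments fixed. Thus $E_B=E_BE_A$ whenever $A\subset B$.

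### B. Conditional Negentropy

Let $C$ be a random configuration. The **negentropy** of a region $A$ is $J(C_A):=D_{\rm KL}(\mathbb P_{C_A}\Vert\pi^A)$. Its **conditional negentropy** is
$$
\widehat J_A(C):=D_{\rm KL}\big(\mathbb P_C\,\Vert\,\pi^A\times\mathbb P_{C_{A^c}}\big)=J(C_A)+I(C_A;C_{A^c}).
$$
It is finite, and it vanishes exactly when $A$ is thermalized. By the chain rule, every probability measure $\nu$ on $\mathcal S^{A^c}$ satisfies
$$
\widehat J_A(C)\le D_{\rm KL}\big(\mathbb P_C\,\Vert\,\pi^A\times\nu\big).\tag{1}
$$

## IV. Reversible Realizations

### A. Core Definitions

**Definition 1.** Fix $n\ge1$ and let $N=\{-n,\dots,n\}^d$. A **rule** $p$ assigns a probability measure $p(a,\cdot)$ on $\mathcal S$ to each $a\in\mathcal S^N$. Its **stochastic cellular automaton** is the kernel
$$
P(c,\cdot):=\prod_{x\in\mathcal X}p(c_{x+N},\cdot).
$$
A **step** is a random pair $(C,C')$ in which $C'$ has conditional law $P(C,\cdot)$. The rule is **$m$-sided** if all its probabilities are multiples of $1/m$.

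**Definition 2.** Let $(\mathcal R,\Gamma)$ be a probability space, called the **die**. A **reversible realization** of $p$, with **range** $\rho$, is a bijection $T$ of $(\mathcal S\times\mathcal R)^{\mathcal X}$ such that:

1. For both $T$ and $T^{-1}$, the output at each cell $x$ is a measurable function of the input on $x^{+\rho}$.
2. $T$ preserves $(\pi\times\Gamma)^{\mathcal X}$.
3. For every $c$, if $R\sim\Gamma^{\mathcal X}$, then the $\mathcal S^{\mathcal X}$-component of $T(c,R)$ has law $P(c,\cdot)$.

It is **homogeneous** if it commutes with all translations, and **periodic** if it commutes with a subgroup of finite index.

Condition 2 plays the role of Liouville's theorem. Without it, the dice could supply blank memory, and every rule would be realizable.

One step is enough to model whole trajectories. As in [1], give each cell a bi-infinite tape of independent dice, apply $T$ to the central dice, and shift every tape. This dynamics is deterministic, reversible and local. Each step reads unused dice, so the macroscopic trajectory is the Markov chain with kernel $P$.

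We measure a rule's deviation from pure noise by
$$
q_x(c,c'):=\frac{p(c_{x+N},c'_x)}{\pi(c'_x)},\qquad h_x:=q_x-1,\qquad h_U:=\prod_{x\in U}h_x,
$$
where $U$ is a region. The operators $E_A$ act on the argument $c$. Because cells update independently, every step satisfies
$$
\mathbb E\,h_U(C,c')=\mathbb E\prod_{x\in U}\left(\frac{\mathbf 1[C'_x=c'_x]}{\pi(c'_x)}-1\right)\qquad\text{for each fixed }c'.\tag{2}
$$

### B. The Conditional Resource Law

**Theorem 1.** *For any rule $p$, the following are equivalent.*

*(i) $p$ has a reversible realization.*

*(ii) (Local time reversal.) The measure $\pi^{\mathcal X}$ is stationary, and there is an $r$ with the following property. For a step with $C\sim\pi^{\mathcal X}$, every region $Z$ and every function $f$, the expectation $\mathbb E[f(C_Z)\mid C']$ is almost surely a function of $C'_{Z^{+r}}$.*

*(iii) (Conditional Resource Law.) There is an $r$ such that every step, from any initial distribution, satisfies*
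$$
\widehat J_A(C')\le\widehat J_{A^{+r}}(C)\qquad\text{for all regions }A.
$$

*(iv) (Cancellation.) There is an $r$ such that*
$$
E_{x^{+r}}\,h_U=0\qquad\text{for all regions }U\text{ and all }x\in U.\tag{3}
$$

*A realization of range $\rho$ gives (ii)–(iv) with $r=\rho$. Conversely, any of (ii)–(iv) with radius $r$ gives a periodic realization of range at most $2^{d+3}(r+n)$. If $\pi$ is uniform and $p$ is $m$-sided, its die can be taken fair, with $\operatorname{lcm}(m,|\mathcal S|)$ sides.*

For fixed $r$, Eq. (3) is a finite system of polynomial equations. Indeed, we may take $x=0$, and the factors $h_z$ with $z\notin x^{+(r+n)}$ come out of the average.

We first prove the three implications that lead away from (i).

*Proof of (i)$\Rightarrow$(ii).* Let $(C,R)\sim(\pi\times\Gamma)^{\mathcal X}$ and $(C',R')=T(C,R)$. Then $(C,C')$ is a step, and $C'\sim\pi^{\mathcal X}$ is independent of $R'$. By locality of $T^{-1}$, the value $f(C_Z)$ is a function of $(C',R')$ on $Z^{+\rho}$. Integrating over $R'$ leaves a function of $C'_{Z^{+\rho}}$. ∎

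*Proof of (ii)$\Rightarrow$(iii).* Put $B=A^{+r}$. Given a local function $g$, let
$$
g_0:=g-E_Ag,\qquad f:=E_BPg_0,
$$
where $Pg_0(c)=\int g_0\,dP(c,\cdot)$. The function $f$ depends on a region $Z$ disjoint from $B$, so $Z^{+r}$ is disjoint from $A$. For a step started in equilibrium,
$$
\mathbb E\,f(C)^2=\mathbb E\big[f(C)\,Pg_0(C)\big]=\mathbb E\big[\,\mathbb E[f(C)\mid C']\;g_0(C')\big]=0.
$$
The last equality holds because $C'\sim\pi^{\mathcal X}$, the first factor does not depend on $C'_A$, and $E_Ag_0=0$. Since $f$ is local and $\pi$ is strictly positive, $f$ vanishes identically.

Now let $C$ have any law $\mu$, and put $\tilde\mu=\pi^B\times\mu_{B^c}$. For every local $g$, we have $\int g_0\,d(\tilde\mu P)=\int f\,d\mu=0$. Hence $\tilde\mu P=\pi^A\times\nu$ for some $\nu$. By Eq. (1) and the data processing inequality,
$$
\widehat J_A(C')\le D_{\rm KL}(\mu P\Vert\tilde\mu P)\le D_{\rm KL}(\mu\Vert\tilde\mu)=\widehat J_B(C).\qquad∎
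$$

*Proof of (iii)$\Rightarrow$(iv).* Fix $c$, $c'$ and $x\in U$. Obtain $C$ from $c$ by resampling the cells of $x^{+r}$ independently from $\pi$. Then $\widehat J_{x^{+r}}(C)=0$, so $C'_x$ has law $\pi$ and is independent of the other cells of $C'$. The right side of Eq. (2) therefore vanishes. Its left side is $(E_{x^{+r}}h_U)(c,c')$. ∎

This argument uses only the qualitative content of the law: a thermalized ball leaves its center thermalized.

### C. Writing and Erasing

It remains to build $T$ from Eq. (3). We represent probabilities by lengths in a measure space $(\mathbb D,\lambda)$, chosen in one of two ways.

- In the **continuous case**, $\mathbb D=[0,\infty)$ with Lebesgue measure.
- In the **finite case**, $\pi$ is uniform and $p$ is $m$-sided. Put $k=\operatorname{lcm}(m,|\mathcal S|)/|\mathcal S|$, and let $\mathbb D=\{0,\frac1k,\frac2k,\dots\}$, with mass $\frac1k$ at each point.

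In both cases, $q_x$ takes values in $\mathbb D$, and $\lambda\{t:t<w\}=w$ for all $w\in\mathbb D$. Our die is
$$
\mathcal R:=\mathcal S\times\{t\in\mathbb D:t<1\},\qquad\Gamma:=\pi\times\lambda.
$$
In the finite case it is fair, with $\operatorname{lcm}(m,|\mathcal S|)$ sides. All our gates come from the following observation.

**Lemma 1.** *Let $W$ be a nonempty region. Let $Q$ be a finite set with positive weights $\alpha$, constant in the finite case. Consider two sets of the form*
$$
\{(a,t)\in Q\times\mathbb D^W:\ t_z<w_z(a)\text{ for all }z\in W\},\qquad w_z(a)\in\mathbb D.
$$
*If they have the same mass under $\alpha\times\lambda^W$, then there is a bimeasurable, measure-preserving bijection between them.*

*Proof.* In the finite case, the sets have equal cardinality. In the continuous case, each is a finite disjoint union of half-open boxes, and every nonempty box has positive mass. Map a box of mass $\beta$ affinely onto a slab $[u,u+\beta)\times[0,1)^{|W|-1}$, placing the slabs end to end from $u=0$. This identifies both sets with the same box under Lebesgue measure. ∎

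Suppose Eq. (3) holds with radius $r$, and put $L:=2r+2n$. Overlapping gates need not commute, so we must order them.

**Definition 3.** A **$K$-schedule** is a map $\kappa:\mathcal X\to\{0,1,\dots,K\}$ such that, for each $j\ge1$, the relation $|x-y|\le L$ is transitive on $\kappa^{-1}(j)$. Its equivalence classes are the **blocks** of label $j$. Cells with nonzero labels are **active**.

Thus blocks have diameter at most $L$, and distinct blocks with the same label are more than $L$ apart.

**Lemma 2.** *Assume Eq. (3). Every $K$-schedule $\kappa$ has a bijection $T_\kappa$ satisfying conditions 1 and 2 of Definition 2, with $\rho=n+3KL$. Its macroscopic kernel updates cells independently, using $p$ at active cells and drawing from $\pi$ elsewhere.*

*Moreover, the output of $T_\kappa$ at $x$ is obtained from the input and $\kappa$ on $x^{+\rho}$ by a single rule, the same for all $x$ and $\kappa$. The same holds for $T_\kappa^{-1}$.*

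*Proof.* Write a microscopic configuration as $(c,c',t)$, where $(c'_z,t_z)$ is the die at $z$. For any $U\subset\mathcal X$, let $w^U_z:=q_z$ if $z\in U$, and $w^U_z:=1$ otherwise. Define
$$
\Omega_U:=\{(c,c',t)\in(\mathcal S\times\mathcal S\times\mathbb D)^{\mathcal X}:\ t_z<w_z^U(c,c')\text{ for all }z\}.
$$
For fixed $c$, the pairs $(c'_z,t_z)$ allowed at $z$ have mass one under $\pi\times\lambda$. Let $\Lambda_U$ be the law obtained by drawing $c\sim\pi^{\mathcal X}$, and then drawing these pairs independently from the restricted measures. In particular, $(\Omega_\emptyset,\Lambda_\emptyset)$ is the microscopic space with measure $(\pi\times\Gamma)^{\mathcal X}$.

Let $U_j:=\{x:\kappa(x)\ge j\}$. We construct measure-preserving bijections
$$
\Omega_\emptyset\xrightarrow{\text{write}}\Omega_{U_1}\xrightarrow{\text{erase}}\Omega_{U_2}\longrightarrow\cdots\xrightarrow{\text{erase}}\Omega_{U_{K+1}}=\Omega_\emptyset\xrightarrow{\text{swap}}\Omega_\emptyset.
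$$

*Writing.* For each $a\in\mathcal S^N$, use Lemma 1 to choose a bijection from $\mathcal R$ to $\{(s,t):t<p(a,s)/\pi(s)\}$. At every active cell $z$, apply the bijection for $a=c_{z+N}$ to the die. This leaves $c$ unchanged and carries $\Lambda_\emptyset$ to $\Lambda_{U_1}$. For every fixed $c$, the track $c'$ now has the required output law. No erasure will alter it.

*Erasing label $j$.* For a block $A$ of label $j$, put $W_A:=A^{+(r+n)}$. Call $c_{A^{+r}}$ and $t_{W_A}$ its **inner variables**. Variables that are inner for no block of label $j$ are **outer**.

The regions $W_A$ are pairwise disjoint. The constraint at a cell $z$ can involve inner variables of $A$ only if $z\in W_A$. Consequently, once the outer variables are fixed, the blocks are constrained separately. Constraints at cells outside all the $W_A$ involve only outer variables, and are the same in $\Omega_{U_j}$ and $\Omega_{U_{j+1}}$.

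With the outer variables fixed, the inner values of $A$ that satisfy the constraints of $\Omega_{U_j}$ on $W_A$ have mass
$$
E_{A^{+r}}\prod_{z\in U_j\cap W_A}(1+h_z)=\sum_{V\subset U_j\cap W_A}E_{A^{+r}}\,h_V
$$
under $\pi^{A^{+r}}\times\lambda^{W_A}$. If $V$ contains some $x\in A$, then $x^{+r}\subset A^{+r}$, so its term vanishes by Eq. (3). The remaining terms are indexed by the subsets of
$$
(U_j\cap W_A)\setminus A=U_{j+1}\cap W_A.
$$
Their sum is the corresponding mass for $\Omega_{U_{j+1}}$.

Lemma 1 therefore supplies a gate between the two sets of inner values. These sets are determined by $A$, $U_j\cap W_A$, $c'_{W_A}$, and the values of $c$ on $A^{+(r+2n)}\setminus A^{+r}$. Up to translation there are finitely many such data, and we fix one gate for each. Applying the gates at all blocks of label $j$ gives a bijection $\Omega_{U_j}\to\Omega_{U_{j+1}}$.

*Erasing preserves measure.* Call a region $Z$ saturated if each $W_A$ is contained in $Z$ or disjoint from it. Every region lies in a saturated one. Under $\Lambda_U$, the variables $(c_{Z^{+n}},c'_Z,t_Z)$ have density
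$$
\prod_{z\in Z}\mathbf 1[t_z<w^U_z]\tag{4}
$$
with respect to $\pi^{Z^{+n}}\times(\pi\times\lambda)^Z$.

Gates with $W_A\cap Z=\emptyset$ change none of these variables. The finitely many gates with $W_A\subset Z$ read and change only these variables. For fixed outer variables, they map the support of (4) for $U_j$ bijectively onto its support for $U_{j+1}$, preserving the product measure. By Fubini's theorem, the image of $\Lambda_{U_j}$ agrees with $\Lambda_{U_{j+1}}$ on these variables. Since $Z$ can be arbitrarily large, the two measures are equal.

*Swapping.* Finally, exchange $c$ and $c'$. This preserves $\Lambda_\emptyset$ and puts the written output on the macroscopic track.

*Range.* Writing and its inverse have range $n$. During an erasure or its inverse, a cell of $W_A$ can identify $A$ and evaluate the gate by looking a distance at most $(r+n)+L+(r+2n)\le3L$. Summing over the layers gives $n+3KL$. All choices were made up to translation, which proves the last assertion. ∎

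*Proof of (iv)$\Rightarrow$(i) in Theorem 1.* Label each cell $x$ by the parities of $\lfloor x_1/L\rfloor,\dots,\lfloor x_d/L\rfloor$, using the labels $1,\dots,2^d$. This is a periodic schedule whose blocks are cubes of side $L$, and every cell is active. By Lemma 2, $T_\kappa$ is a periodic realization of range $n+3\cdot2^dL\le2^{d+3}(r+n)$. ∎

### D. Restoring Homogeneity

A fixed schedule is a background structure that the macroscopic rule does not have. We would like the dice to generate it. However, finite dice can show the same face throughout a huge region, where no homogeneous local rule can tell the cells apart. Continuous dice meet a similar Ramsey-type obstruction [18].

We therefore let the schedule fail at some cells, and arrange for the failures to be exactly independent. They then act as a little extra noise, which we can subtract from the rule in advance.

Let $\Delta$ be the set of nonzero lattice vectors of norm at most $L$, and fix $b\ge2$. Give each cell an additional die $\omega_x\in(\mathbb Z/b)^\Delta$, and number its faces $1,\dots,b^{|\Delta|}$. Define
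$$
\kappa_\omega(x):=\begin{cases}\text{the number of }\omega_x&\text{if }\omega_{x+e}(e)\ne\omega_x(e)\text{ for all }e\in\Delta,\\0&\text{otherwise.}\end{cases}
$$

**Lemma 3.** *For every $\omega$, the map $\kappa_\omega$ is a schedule. If the $\omega_x$ are independent and uniform, then cells are active independently, each with probability $\theta=(1-1/b)^{|\Delta|}$.*

*Proof.* An active cell's face differs from every other face within distance $L$. Hence $\kappa_\omega$ is a schedule whose blocks are single cells.

The differences $\omega_{x+e}(e)-\omega_x(e)$, indexed by all pairs $(x,e)$, are independent and uniform. Indeed, different vectors $e$ use different coordinates of the dice, and different lines $x+\mathbb Ze$ use different cells. Along one line, each successive difference involves a fresh uniform variable. A cell is active exactly when its own $|\Delta|$ differences are nonzero. ∎

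**Theorem 2.** *Suppose $p$ is strictly positive and satisfies the conditions of Theorem 1. Then it has a homogeneous reversible realization. If, in addition, $\pi$ is uniform and $p$ is rational, the die can be taken finite and fair. The realization is then an ordinary reversible cellular automaton on a finite alphabet.*

*Proof.* Let Eq. (3) hold with radius $r$. Choose $b$ so large that $\theta\ge1-\min q_0$, which is possible since $q_0>0$. Then
$$
\tilde p(a,s):=\pi(s)+\frac{p(a,s)-\pi(s)}{\theta}
$$
is nonnegative, so it is a rule. It has $\tilde h_U=\theta^{-|U|}h_U$, and therefore satisfies Eq. (3) with the same radius.

Let $\tilde T_\kappa$ be the maps that Lemma 2 assigns to $\tilde p$, and set
$$
T(c,R,\omega):=\big(\tilde T_{\kappa_\omega}(c,R),\ \omega\big).
$$
This is a homogeneous bijection, of finite range in both directions. It preserves the product measure because it does so for each fixed $\omega$.

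Given $c$, Lemmas 2 and 3 show that the macroscopic outputs are independent, with laws $\theta\tilde p+(1-\theta)\pi=p$. Finally, $\theta$ is rational. So if $\pi$ is uniform and $p$ is rational, the finite case applies to $\tilde p$. ∎

## V. Applications

### A. An Arrow of Time with No Reversible Origin

Let $d=1$, let $\mathcal S=\{\pm1\}$, and let $\pi$ be uniform. The **noisy XOR** rule outputs $c_xc_{x+1}$, with its sign flipped with probability $1/4$. Thus $h_x=\frac12c'_xc_xc_{x+1}$.

For nonempty $U$, the spin $c_{\min U}$ occurs exactly once in $h_U$, so $h_U$ has mean zero in equilibrium. Expanding $\prod(1+h_x)$ shows that $\pi^{\mathcal X}$ is stationary.

This rule obeys the one-step forms of all three inequalities for open systems in [1, Corollary 3]:
$$
H(C_A)\le H(C'_{A^{+1}}),\qquad J(C'_A)\le J(C_{A^{+1}}),\qquad I(C'_A;Y)\le I(C_{A^{+1}};Y).
$$
Here $H$ is Shannon entropy, and $Y$ is any function of $(C,C'_{A^c})$. The last two follow from data processing.

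For the first, suppose $A$ consists of $j$ maximal intervals, and let $A_0=\{x:x,x+1\in A\}$. The products $C_xC_{x+1}$ on $A_0$ determine $C_A$ up to $j$ signs. Independent flips cannot lower entropy, so $H(C'_{A_0})\ge H(C_A)-j$, in bits. The set $A^{+1}\setminus A_0$ has at least $2j$ cells: the last cell of each interval, and the cell preceding it. The noise at each contributes more than half a bit, which proves the inequality.

Nevertheless, for $U=\{-r-1,\dots,r\}$,
$$
h_U=2^{-|U|}\,c_{-r-1}\,c_{r+1}\prod_{x\in U}c'_x.
$$
This is nonzero and unchanged by $E_{0^{+r}}$, so Eq. (3) fails for every $r$. Noisy XOR has no reversible realization relative to $\pi$, whatever the die and the range. The Conditional Resource Law is therefore not a consequence of these three inequalities.

### B. Dice That Must Be Written

A doubly stochastic matrix is a random mixture of bijections [1, Theorem 2]. Accordingly, a doubly stochastic SPCA only needs to read its dice. This fails without partitioning.

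Let $d=1$ and $\mathcal S=\{0,1,2\}$, with $\pi$ uniform. Regard $2$ as a wall that never changes. Every other cell copies its right neighbor, or tosses a fair coin if that neighbor is a wall.

This rule has a homogeneous realization with a two-sided die. Call a cell's *carrier* its die if it is a wall, and its state otherwise. Shift all carriers one step left, leaving everything else fixed. Given the walls, this permutes independent fair bits, and it produces the required kernel.

However, both of the configurations
$$
\cdots2\,2\,0\,0\,0\cdots\qquad\text{and}\qquad\cdots2\,2\,1\,0\,0\cdots
$$
evolve surely to the first. Any random map with this kernel is almost surely non-injective. Hence no realization can update its dice independently of the macroscopic state: the lost bit must be written into them.

### C. One Dimension

A rule also acts on each torus $(\mathbb Z/\ell)^d$, with neighborhoods read periodically. Call it **balanced** on that torus if it preserves the product of $\pi$. By data processing, this is equivalent to the ordinary second law: the total negentropy never increases, whatever the initial distribution.

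Balance holds exactly when
$$
\mathbb E\,h_U(C,c')=0\quad\text{for all }c'\text{ and all nonempty }U,\tag{5}
$$
where $C$ is in equilibrium on the torus. Necessity follows from Eq. (2). Sufficiency follows by expanding the output density $\mathbb E\prod_x(1+h_x)$.

We use Levitzki's theorem [20, §2.1] in the following form: *in a multiplicative semigroup of nilpotent $D\times D$ matrices, every product of $D$ elements is zero.*

**Theorem 3.** *Let $d=1$ and $D=|\mathcal S|^{2n}$. The following are equivalent.*

*(a) $p$ has a reversible realization.*

*(b) $p$ is balanced on all sufficiently long rings.*

*(c) $p$ is balanced on every ring.*

*(d) Eq. (3) holds with $r=2nD-n$.*

*In particular, realizability is decidable for rational $p$ and $\pi$.*

*Proof.* Theorem 1 gives (d)$\Rightarrow$(a). If (a) holds, then Eq. (3) holds for some $r$. The factors affected by its average involve only cells of $x^{+(r+2n)}$, which embeds in every ring of length $\ell>2r+4n$. On these rings Eq. (5) follows, proving (b).

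For the remaining implications, define matrices $M_s$ indexed by $\mathcal S^{2n}$, for $s\in\mathcal S\cup\{*\}$. For $a\in\mathcal S^{2n+1}$, put
$$
M_s(a_1\cdots a_{2n},\,a_2\cdots a_{2n+1}):=\pi(a_{2n+1})\times\begin{cases}p(a,s)/\pi(s)-1&\text{if }s\in\mathcal S,\\1&\text{if }s=*.\end{cases}
$$
All other entries are zero. For a word $v$, let $M_v$ be the corresponding product. Call $v$ **marked** if it contains a letter other than $*$.

Encode a pair $(U,c')$ by the word that equals $c'$ on $U$ and $*$ elsewhere. The expectation in Eq. (5) is then $\operatorname{tr}M_v$. Thus (c) says that $\operatorname{tr}M_v=0$ for all marked $v$.

Assume (b). For marked $v$, we have $\operatorname{tr}(M_v^j)=0$ for all large $j$, so $M_v$ is nilpotent. Its trace is therefore zero, proving (c).

Assume (c). The matrices of marked words form a semigroup, and are nilpotent by the same argument. By Levitzki's theorem, $M_v=0$ whenever $v$ has at least $D$ letters from $\mathcal S$. Also, $\Pi:=M_*^{2n}$ has rank one, since all its rows equal $\pi^{2n}$. Hence every marked word $u$ satisfies
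$$
\Pi M_u\Pi=\operatorname{tr}(\Pi M_u)\,\Pi=0.\tag{6}
$$

Let $v$ be indexed by $\{-2nD,\dots,2nD\}$, with $v_0\ne*$. We claim that $M_v=0$. We may assume $v$ has fewer than $D$ letters from $\mathcal S$. Each side of the origin splits into $D$ pieces of length $2n$, at least one of which consists of stars. So $M_v$ contains a factor of the form (6), proving the claim.

Finally, put $r=2nD-n$, and let $v$ encode $(U,c')$, where $0\in U\subset0^{+(r+n)}$. An entry of $M_v$ fixes the $2n$ cells on each side of $0^{+r}$. Up to a positive factor, it equals $E_{0^{+r}}h_U$ at those boundary values. This proves (d). ∎

For two-neighbor rules, we can list all the solutions.

**Corollary 1.** *Let $d=1$, and suppose the rule $p(a,b;s)$ depends only on $(a,b)=(c_x,c_{x+1})$. It has a reversible realization if and only if*
$$
\frac{p(a,b;s)}{\pi(s)}=1+\sum_{i<j}g_{ij}(s)\,\phi_i(a)\,\phi_j(b)\tag{7}
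$$
*for some real functions $g_{ij}$ and some ordered orthonormal basis $(\phi_i)$ of real $L^2(\pi)$ that includes the constant function $1$.*

*Proof.* Let $G_s$ be the operator on $L^2(\pi)$ with kernel $p(a,b;s)/\pi(s)-1$. Let $G_*$ be the orthogonal projection onto the constants. The expectation in Eq. (5) equals $\operatorname{tr}G_v$.

If Eq. (7) holds, then each $G_s$ is strictly upper triangular and $G_*$ is diagonal. All marked traces vanish, and Theorem 3 applies.

Conversely, suppose all marked traces vanish. Let $\mathcal V_j$ be the span of the ranges of the $G_v$, over words with at least $j$ letters from $\mathcal S$. These spaces decrease from $\mathcal V_0=L^2(\pi)$, and they reach zero by Levitzki's theorem. Moreover, $G_s\mathcal V_j\subset\mathcal V_{j+1}$ and $G_*\mathcal V_j\subset\mathcal V_j$.

Since $G_*$ is self-adjoint, it preserves each $\mathcal V_j\cap\mathcal V_{j+1}^\perp$. Diagonalize it on each of these spaces, and list the basis vectors in order of decreasing $j$. One of them is $1$, up to sign. Every $G_s$ is strictly upper triangular in this basis, which is Eq. (7). ∎

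With two states, Eq. (7) forces the rule to ignore a neighbor, recovering the observation in [10]. With three or more states, any sufficiently small $g_{ij}$ of $\pi$-mean zero give a strictly positive rule. By Theorem 2, all these rules have homogeneous realizations.

### D. Higher Dimensions

We need two published results on deterministic cellular automata $F$ on $\mathcal S^{\mathbb Z^d}$. Call $F$ **post-surjective** if, whenever $c'$ differs from $F(c)$ at finitely many cells, it has a preimage differing from $c$ at finitely many cells.

- $F$ is post-surjective if and only if it is reversible, and in that case it preserves the uniform measure [8].
- Reversibility is undecidable for $d=2$ [5]. Applying a planar rule in parallel planes extends this to every $d\ge2$.

**Theorem 4.** *Fix $d\ge2$, and consider strictly positive rational rules with $\pi$ uniform. It is undecidable whether such a rule has a reversible realization. Moreover, some such rule is balanced on every torus but has no reversible realization.*

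*Proof.* Regard $F$ as a rule $\delta_F$ with probabilities $0$ and $1$, and put $p_F:=\frac12\delta_F+\frac12\pi$. Passing from $\delta_F$ to $p_F$ multiplies $h_U$ by $2^{-|U|}$. By Eqs. (3) and (5), this changes neither realizability nor balance.

If $F$ is reversible, it is a realization of $\delta_F$ with a one-sided die.

Conversely, suppose $\delta_F$ is realizable, so that the Conditional Resource Law holds with some radius $r$. Given $c$ and $x$, obtain $C$ by resampling $c$ uniformly on $x^{+r}$. Then $F(C)_x$ is uniform and independent of the remaining outputs. With positive probability, those outputs all agree with $F(c)$. Hence every change of $F(c)$ at $x$ is produced by a change of $c$ within $x^{+r}$. Iterating shows that $F$ is post-surjective, and so reversible.

Thus $p_F$ is realizable exactly when $F$ is reversible, which proves undecidability.

Next, $p_F$ is balanced on a torus exactly when $F$ is bijective there. A reversible $F$ is bijective on every torus. If balance on all tori implied realizability, the converse would hold too. We could then decide reversibility by searching in parallel for an inverse rule and for a torus on which $F$ is not bijective. This contradicts [5]. ∎

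Since Eq. (3) is decidable for each fixed $r$, no computable function of a realizable rule bounds the range it requires when $d\ge2$.

## VI. Conclusions

For finite-state stochastic cellular automata with a product equilibrium of full support, microscopic reversibility has an exact macroscopic test. Hidden reversible dynamics of finite range exist precisely when the Conditional Resource Law holds. The radius in that law determines the necessary microscopic range, up to the rule's own radius and a factor depending on the dimension.

The test concerns exact realization. Suppose only that $\pi^{\mathcal X}$ is stationary. We can tile space by large cubes, and draw from $\pi$ at the cells whose neighborhoods leave their cube. Each cube is then an isolated Markov chain that preserves its equilibrium, so it can be realized on its own. The obstruction thus disappears if a small positive fraction of the cells may follow a different rule.

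Two questions remain. First, we have not proved that a realizable rule with zero entries always has a homogeneous realization; Theorem 1 gives only a periodic one. Second, our erasure step relies on a product equilibrium. For an interacting Gibbs equilibrium, we do not know whether a local time reversal still suffices.
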